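\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{oss}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Hegselmann-Krause and Cucker-Smale type models with non-summable repulsion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Hegselmann-Krause and Cucker-Smale models when the interaction is multiplied by a common sign $\alpha(t)=\pm1$. Continelli and Pignotti obtained consensus and flocking under conditions that force the total time of repulsion to be finite. We show that this finiteness alone is necessary and sufficient if all their continuous influence functions are allowed, and that much more repulsion is admissible for regular ones. For a positive, bounded, locally Lipschitz influence function, nontrivial solutions of the first order model reach consensus if and only if $\int_0^t\alpha\to+\infty$. For the second order model with influence function $(1+r^2)^{-\beta/2}$, $0<\beta\le1$, we estimate the largest repulsion time per window of length $T$ that guarantees flocking for all data. It is asymptotic to $T/2$ as $T\to0$. For a fixed number $N\ge3$ of agents in dimension $d\ge2$, it has exact order $\ln T$ as $T\to\infty$.
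\end{abstract}

\section{Introduction}

The opinion model of Hegselmann and Krause \cite{HK} and the flocking model of Cucker and Smale \cite{CS} are two basic examples of self-organization in multiagent systems; see \cite{MT} for a survey. The first question about them is whether opinions, or velocities, agree in the long run.

This question is well understood when the interaction is attractive but is sometimes switched off. Consensus and flocking then follow from persistent excitation, that is, from a positive lower bound on the integral of the weights over windows of fixed length \cite{BF,ABR}. The bound may even decay in time \cite{CCP}. These results use the fact that disagreement never grows.

That fact is lost when the weights can be negative, as in signed networks \cite{SAB}. For rapidly varying couplings, averaging gives local stability of synchronized states \cite{SBR,LA}. It does not directly give flocking for all data, since fast agents change their communication rates on a time scale shorter than any fixed switching period.

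The closest work to ours is \cite{CP}, where Continelli and Pignotti let all agents alternate between attraction and repulsion. They prove consensus and flocking when the repulsive intervals are shorter than $\ln2/\|\psi\|_\infty$, where $\psi$ is the influence function, have summable lengths, and alternate with attractive intervals satisfying a further condition. Every periodic alternation is thus excluded. We know of no later result for these models that removes summability.

Our aim is to determine how much repulsion the two models tolerate. For the first order model we replace the main theorem of \cite{CP} by two necessary and sufficient conditions. If $\psi$ is positive, bounded and locally Lipschitz, nontrivial solutions reach consensus exactly when the time of attraction minus the time of repulsion tends to $+\infty$. Consensus holds for all positive, bounded, continuous $\psi$ exactly when the repulsion is summable.

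Most of the paper concerns the second order model, where attraction and repulsion do not simply cancel. For nonincreasing, nonintegrable influence functions satisfying a doubling condition, we prove flocking for all data in two regimes. In the first, the switching is fast and repulsion takes any fixed fraction of time below $1/2$. In the second, an arbitrary fixed amount of repulsion occurs in each sufficiently long window. For $\psi(r)=(1+r^2)^{-\beta/2}$, $0<\beta\le1$, a repulsion time $c\ln T$ per window of large length $T$ is admissible. With at least three agents in dimension at least two, a repulsion time $C\ln T$ can sustain a periodic solution that does not flock. So no fraction of attractive time smaller than one guarantees flocking by itself.

The paper is arranged in the following way. Section 2 introduces the first order model and states the consensus theorem. Section 3 contains two lemmas, and Section 4 the proof. In Section 5 we introduce the second order model and state our results on it. The flocking theorems are proved in Section 6, and the periodic solution is constructed in Section 7.

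\section{The Hegselmann-Krause model with alternating interaction}

Let $0=t_0<t_1<t_2<\dots$ with $t_n\to\infty$, and set
\[
\cR:=\bigcup_{n\ge0}[t_{2n+1},t_{2n+2}),\qquad
\alpha(t):=\begin{cases}1,&t\notin\cR,\\-1,&t\in\cR,\end{cases}\qquad
A(t):=\int_0^t\alpha(s)\,ds.
\]
We write $|E|$ for the Lebesgue measure of a set of times $E$. The opinions $x_i\in\R^d$ of $N\ge2$ agents obey
\begin{equation}\label{hk}
\dot x_i=\frac{\alpha(t)}{N-1}\sum_{j\ne i}\psi(x_i,x_j)(x_j-x_i),\qquad i=1,\dots,N.
\end{equation}
Here $\psi:\R^d\times\R^d\to\R$ is positive, bounded and continuous, and $K:=\|\psi\|_\infty$. Solutions are locally Lipschitz, exist for all times, and need not be unique. We put
\[
d_X(t):=\max_{i,j}|x_i(t)-x_j(t)|,\qquad M(t):=\max_i|x_i(t)|,
\]
and speak of \emph{convergence to consensus} when $d_X(t)\to0$.

\begin{thm}\label{cons}
\begin{enumerate}
\item[(i)] Let $\psi$ be also locally Lipschitz, and let $d_X(0)>0$. Then the solution of \eqref{hk} converges to consensus if and only if $A(t)\to+\infty$. More precisely, $d_X(t)\ge d_X(0)$ when $A(t)\le0$, while
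\[
e^{-2KA(t)}d_X(0)\le d_X(t)\le e^{-\psi_0A(t)}d_X(0)\quad\text{when }A(t)\ge0,
\]
where $\psi_0:=\min\{\psi(y,z):|y|,|z|\le M(0)\}$.
\item[(ii)] If $|\cR|<\infty$, then for every positive, bounded, continuous $\psi$, every solution satisfies
\[
d_X(t)\le e^{3K|\cR|}e^{-\psi_1t}d_X(0),
\]
where $\psi_1:=\min\{\psi(y,z):|y|,|z|\le e^{2K|\cR|}M(0)\}$.
\item[(iii)] If $|\cR|=\infty$, then for all $N\ge2$ and $d\ge1$ there are a positive, bounded, continuous $\psi$ and a solution with $d_X(t)\to\infty$.
\end{enumerate}
\end{thm}

\begin{oss}
The hypotheses of \cite[Theorem 2.1]{CP} imply $|\cR|<\infty$. So (ii) contains that theorem, drops its other conditions on $\{t_n\}$, and gives an exponential rate. Part (i) allows, for example, every periodic $\alpha$ with positive mean.
\end{oss}

\section{Preliminaries}

The first lemma is the standard diameter estimate (cf.\ \cite{MT}).

\begin{lem}\label{diam}
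Almost everywhere, $|\dot M|\le2KM$ and $|\dot d_X|\le2Kd_X$. Almost everywhere outside $\cR$,
\[
\dot M\le0,\qquad \dot d_X\le-d_X\min_{i,j}\psi(x_i,x_j).
\]
\end{lem}

\begin{proof}
At almost every time, a maximum of finitely many locally Lipschitz functions has the same derivative as each function attaining it. The first two bounds follow from $|\dot x_i|\le Kd_X\le2KM$.

Let $\alpha=1$. If $|x_i|=M$, then $\langle x_l-x_i,x_i\rangle\le0$ for all $l$, so $\dot M\le0$. If $x_i-x_j=d_Xe$ with $|e|=1$, then for every $l$ the numbers $\langle x_l-x_i,e\rangle$ and $\langle x_j-x_l,e\rangle$ are nonpositive and have sum $-d_X$. Inserting this in $\langle\dot x_i-\dot x_j,e\rangle$ gives the last bound.
\end{proof}

\begin{lem}\label{tent}
If $|\cR|=\infty$, there is a continuous $k:[0,\infty)\to(0,2]$ such that $G(t):=-\int_0^t\alpha k$ satisfies $G\ge-1$ and $G(t)\to+\infty$.
\end{lem}

\begin{proof}
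Add to $e^{-t}$ a tent function of height one on each repulsive interval.
\end{proof}

\section{Proof of Theorem \ref{cons}}

\begin{proof}[Proof of Theorem \ref{cons}]
(i) Let $y(s)$, $s\in\R$, solve \eqref{hk} with $\alpha\equiv1$ and $y(0)=x(0)$. Then $y(A(t))$ solves \eqref{hk}, so $x(t)=y(A(t))$ by uniqueness. By Lemma \ref{diam}, the diameter of $y(s)$ is nonincreasing on $\R$, and for $s\ge0$ it lies between $e^{-2Ks}d_X(0)$ and $e^{-\psi_0s}d_X(0)$. This gives all the claims.

(ii) Lemma \ref{diam} yields first $M(t)\le e^{2K|\cR|}M(0)$, and then
\[
d_X(t)\le e^{2K|\cR|-\psi_1(t-|\cR|)}d_X(0).
\]
We conclude because $\psi_1\le K$.

(iii) Take $k$ from Lemma \ref{tent}. Let $\zeta$ be a continuous function with $|\zeta|\le1/2$ that vanishes at the $t_n$ and satisfies $\alpha\zeta>0$ elsewhere. Put $k_\pm:=k(1\pm\zeta)/2$ and solve
\[
\dot y=\alpha k_+(z-y),\qquad\dot z=\alpha k_-(y-z),\qquad y(0)=0,\quad z(0)=1.
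\]
Then $z-y=e^{G}\to\infty$. Moreover $y+z$ is strictly increasing, since its derivative is $\alpha\zeta ke^G$. So $t\mapsto(y(t),z(t))$ is injective and proper. It is therefore a homeomorphism onto a closed subset of $\R^2$, which lies in $\{y<z\}$.

For a unit vector $e\in\R^d$, the formulas
\[
\psi(y(t)e,z(t)e):=k_+(t),\qquad\psi(z(t)e,y(t)e):=(N-1)k_-(t)
\]
thus define a positive, bounded, continuous function on a closed subset of $\R^d\times\R^d$. Extend $\ln\psi$ by Tietze's theorem and truncate the extension from above. Then $x_1=ye$, $x_2=\dots=x_N=ze$ is the required solution.
\end{proof}

\section{The Cucker-Smale model with alternating interaction}

With the same $\alpha$, we now consider
\begin{equation}\label{cs}
\dot x_i=v_i,\qquad\dot v_i=\frac{\alpha(t)}{N-1}\sum_{j\ne i}\psi(|x_i-x_j|)(v_j-v_i),\qquad i=1,\dots,N,
\end{equation}
where $\psi:[0,\infty)\to\R$ is positive, bounded and continuous. This is the system analyzed in \cite[Section 7]{CP}. We set
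\[
K:=\|\psi\|_\infty,\quad\underline\psi(r):=\min_{[0,r]}\psi,\quad\Psi(r):=\int_0^r\psi,\quad d_V(t):=\max_{i,j}|v_i(t)-v_j(t)|.
\]

\begin{defn}
A solution \emph{flocks} if $d_X$ is bounded and $d_V(t)\to0$. It \emph{flocks exponentially} if, in addition, $d_V(t)\le Ce^{-ct}$ for some $C,c>0$, which may depend on the solution.
\end{defn}

Our first result settles the problem for the class of influence functions used in \cite{CP}.

\begin{thm}\label{general}
If $|\cR|<\infty$ and $\int_0^\infty\underline\psi=\infty$, every solution of \eqref{cs} flocks exponentially. If $|\cR|=\infty$, then for all $N\ge2$ and $d\ge1$ there are a positive, bounded, continuous $\psi$ with $\int_0^\infty\underline\psi=\infty$ and a solution that does not flock.
\end{thm}

To go beyond summable repulsion we must therefore ask more of $\psi$. We assume that
\begin{equation}\label{H}
\psi\text{ is nonincreasing},\qquad\int_0^\infty\psi=\infty,\qquad r^\gamma\psi(r)\text{ is nondecreasing},
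\end{equation}
for some $\gamma>0$. This holds, with $\gamma=\beta$, for the classical functions
\begin{equation}\label{power}
\psi(r)=(1+r^2)^{-\beta/2},\qquad0<\beta\le1.
\end{equation}

\begin{defn}
The weight $\alpha$ is \emph{of class $(T,\rho)$} if $|\cR\cap[t,t+T]|\le\rho$ for all sufficiently large $t$. Given $\psi$, $N$ and $d$, we denote by $\rho^*(T)$ the supremum of the $\rho\ge0$ such that every solution flocks for every $\alpha$ of class $(T,\rho)$.
\end{defn}

\begin{thm}\label{flock}
Assume \eqref{H}, and let $N\ge2$, $d\ge1$.
\begin{enumerate}
\item[(i)] For every $\mu\in(0,1)$ there is $T_0=T_0(\mu,\psi,N)>0$ such that every solution flocks exponentially whenever $\alpha$ is of class $(T,(1-\mu)T/2)$ with $T\le T_0$. If $\gamma<1$, then $T_0$ can be taken independent of $N$. On the other hand, $\rho^*(T)\le T/2$ for all $T>0$.
\item[(ii)] For every $\rho\ge1$ there is $T_1=T_1(\rho,\psi,N,d)$ such that every solution flocks exponentially whenever $\alpha$ is of class $(T,\rho)$ with $T\ge T_1$. For \eqref{power} one can take $T_1=e^{C\rho}$, with $C=C(\beta,N,d)$.
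\end{enumerate}
\end{thm}

The exponential dependence in (ii) cannot be improved in general.

\begin{thm}\label{periodic}
Let $\psi$ be given by \eqref{power}, and let $N\ge3$, $d\ge2$. There is $C=C(\beta,N)$ with the following property. For every sufficiently large $T$ there is a periodic $\alpha$, with period larger than $T$ and two repulsive intervals per period, of total length at most $C\ln T$, for which \eqref{cs} has a periodic solution that does not flock.
\end{thm}

The last two theorems immediately give the following statement.

\begin{cor}
Under \eqref{H}, $\rho^*(T)/T\to1/2$ as $T\to0$, and $\rho^*(T)\to\infty$ as $T\to\infty$. For \eqref{power} with $N\ge3$ and $d\ge2$, there are $c,C>0$, depending on $\beta,N,d$, such that
\[
c\ln T\le\rho^*(T)\le C\ln T\qquad\text{for all large }T.
\]
\end{cor}

\begin{oss}
The flocking theorem of \cite{CP} assumes that the lengths of the attractive intervals are bounded below. In that case, under \eqref{H}, Theorem \ref{flock}(i) shows that the lengths of the repulsive intervals need only tend to zero. We do not determine the best constants $c,C$ above, nor the order of $\rho^*(T)$ for large $T$ when $d=1$ or $N=2$.
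\end{oss}

\section{The flocking results}

Fix a solution of \eqref{cs}. The mean velocity is conserved, and we may take it to be zero. For $y\in(\R^d)^N$ write $y_{ij}:=y_i-y_j$ and $\|y\|^2:=\sum_i|y_i|^2$. Let $\psi_{ij}:=\psi(|x_{ij}|)$ and $a_{ij}:=\psi_{ij}/(N-1)$. Then $\dot v=-\alpha L(t)v$, where $L(t)$ is the symmetric operator with quadratic form
\[
\cE_t(y):=\langle y,L(t)y\rangle=\sum_{i<j}a_{ij}(t)|y_{ij}|^2.
\]
We set $\cD(t):=\cE_t(v(t))$. Since $\sum_{i<j}|y_{ij}|^2\le N\|y\|^2$, with equality if $y$ has mean zero,
\begin{equation}\label{forms}
\cE_t(y)\le2K\|y\|^2,\qquad\|L(t)y\|^2\le2K\cE_t(y),\qquad\cD\ge\underline\psi(d_X)\|v\|^2.
\end{equation}
From $\frac d{dt}\|v\|^2=-2\alpha\cD$ we get, for $s\le t$,
\begin{equation}\label{growth}
\|v(t)\|\le e^{2K|\cR\cap[s,t]|}\|v(s)\|,
\end{equation}
\begin{equation}\label{energy}
\int_s^t\cD-2\int_{\cR\cap[s,t]}\cD=\int_s^t\alpha\cD\le\frac12\|v(s)\|^2.
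\end{equation}
We begin with an integral form of the argument of Ha and Liu \cite{HL}.

\begin{lem}\label{crit}
Let $\int_0^\infty\underline\psi=\infty$. If there is $C$ such that $H(s):=\int_s^\infty\cD\le C\|v(s)\|^2$ for all large $s$, then the solution flocks exponentially. This is the case if there are $c,\ell>0$ such that $\int_I\alpha\cD\ge c\int_I\cD$ for all sufficiently late intervals $I$ of length $\ell$.
\end{lem}

\begin{proof}
By \eqref{growth} we may assume that $v$ never vanishes, so that $H>0$. Since $|\dot d_X|\le2\|v\|$, for almost all large times
\[
-2\frac d{dt}\sqrt H=\frac{\cD}{\sqrt H}\ge\frac{\underline\psi(d_X)\|v\|}{\sqrt C}\ge\frac{\underline\psi(d_X)|\dot d_X|}{2\sqrt C}.
\]
Thus $\int_0^{d_X(t)}\underline\psi$ is bounded, and so is $d_X$. Hence $\cD\ge c'\|v\|^2\ge c'H/C$ for some $c'>0$, and $H$ decays exponentially. By \eqref{growth}, $\|v(t)\|^2\le e^{4K}H(t-1)/c'$. The last statement follows by summing over consecutive intervals and using \eqref{energy}.
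\end{proof}

We shall also use \emph{two-group solutions}, in which all agents move on a line and agents $2,\dots,N$ coincide. Their relative position $r$ and relative velocity $u$ obey
\begin{equation}\label{two}
\dot r=u,\qquad\dot u=-\tfrac N{N-1}\,\alpha\,\psi(|r|)\,u.
\end{equation}

\begin{proof}[Proof of Theorem \ref{general}]
If $|\cR|<\infty$, then \eqref{forms} and \eqref{growth} give
\[
\int_{\cR\cap[s,\infty)}\cD\le2K|\cR|e^{4K|\cR|}\|v(s)\|^2.
\]
We conclude by \eqref{energy} and Lemma \ref{crit}.

If $|\cR|=\infty$, take $k$ and $G$ from Lemma \ref{tent}. Choose $0=s_0<s_1<\dots$ with nondecreasing gaps such that $G\ge n$ on $[s_n,\infty)$ for $n\ge1$. Let $m_0:=1/(s_{n+1}-s_n)$ on $[s_n,s_{n+1})$, and $m(t):=\int_t^{t+1}m_0$. Then $m$ is continuous, positive and nonincreasing, $\int_0^\infty m=\infty$, and $\int_0^tm\le G(t)+2$. Define
\[
u(t):=e^{-\int_0^t\alpha(k+m)}\ge e^{-2},\qquad r(t):=\int_0^tu,\qquad\psi(r(t)):=\tfrac{N-1}N(k+m)(t).
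\]
This is a solution of \eqref{two} that does not flock. Since $\underline\psi(r(t))\ge m(t)/2$ and $\dot r\ge e^{-2}$, we have $\int_0^\infty\underline\psi=\infty$.
\end{proof}

In the rest of this section we assume \eqref{H}. In particular $\psi(\lambda r)\ge\lambda^{-\gamma}\psi(r)$ for $\lambda\ge1$, and $\Psi(r)/r$ is nonincreasing. Moving the origin of time, we also assume that, for some $\mu\in(0,1)$,
\begin{equation}\label{budget}
|\cR\cap[t,t+T]|\le\rho\le(1-\mu)T/2\qquad\text{for all }t\ge0.
\end{equation}
The next lemma concerns a pair of agents with almost constant relative velocity.

\begin{lem}\label{line}
Let $J\subset[0,\infty)$ be a compact interval and $w\in\R^d\setminus\{0\}$. Let $y\in C^1(J;\R^d)$ satisfy $|\dot y-w|\le|w|/2$, and let $t_*$ minimize $|y|$ on $J$. Then, for $t\in J$ and measurable $E\subset J$,
\begin{equation}\label{flyby}
|y(t)|\ge\frac{|w||t-t_*|}4,\qquad\int_E\psi(|y|)\le\frac{8\Psi(|w||E|)}{|w|}.
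\end{equation}
Moreover, there is $\eps=\eps(\mu,\gamma)\in(0,1/8]$ such that, if $|\dot y-w|\le\eps|w|$ and $k$ is a measurable function with $|k-1|\le3\eps$, then
\begin{equation}\label{average}
\int_J\alpha k\,\psi(|y|)\ge\frac\mu2\int_J\psi(|y|)-4\sup_{E\subset J,\ |E|\le\rho}\int_E\psi(|y|).
\end{equation}
\end{lem}

\begin{proof}
We have $\frac12|w||t-t_*|\le|y(t)-y(t_*)|\le2|y(t)|$. Since $\psi$ is nonincreasing, $\int_E\psi(|y|)\le2\int_0^{|E|/2}\psi(|w|s/4)\,ds$. This proves \eqref{flyby}.

Let $\bar y(t):=y(t_*)+(t-t_*)w$ and $f:=\psi(|\bar y|)$. Then $|y-\bar y|\le\eps|w||t-t_*|\le4\eps|y|$, so
\[
(1+4\eps)^{-\gamma}\le f/\psi(|y|)\le(1-4\eps)^{-\gamma}.
\]
Choose $\eps\le\mu/24$ so small that $|f-\psi(|y|)|\le\frac\mu8\psi(|y|)$.

By \eqref{budget}, every interval $J'$ satisfies $\int_{J'}\alpha\ge\mu|J'|-2\min\{|J'|,\rho\}$. The sets $\{f>\lambda\}$ are intervals, because $|\bar y|$ is convex. Integrating over $\lambda>0$, we find
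\[
\int_J\alpha f\ge\mu\int_Jf-2\sup_{|E|\le\rho}\int_Ef\ge\frac{7\mu}8\int_J\psi(|y|)-\frac94\sup_{|E|\le\rho}\int_E\psi(|y|).
\]
Since $|k\psi(|y|)-f|\le\frac\mu4\psi(|y|)$, \eqref{average} follows.
\end{proof}

We can now bound the velocities for large times, independently of the initial data. The proof groups the agents into well separated clusters, a device borrowed from $N$-body scattering theory (see e.g.\ \cite{Graf}).

\begin{prop}\label{absorb}
There are $\kappa>0$ and $C_0\ge1$, depending only on $N,\mu,\gamma$, with the following property. If $R>0$ and $\Psi(\rho R)\le\kappa R$, then $d_V(t)\le C_0R$ for all large $t$.
\end{prop}

\begin{proof}
For a nonempty set $S$ of agents, with mean velocity $\bar v_S$, let
\[
e_S:=\Big(\sum_{i\in S}|v_i-\bar v_S|^2\Big)^{1/2},\qquad g_S:=\sum_{i\in S,\ j\notin S}a_{ij}|v_{ij}|.
\]
Note that $|\frac d{dt}\bar v_S|\le g_S$. We prove by induction on $n$ that there are $\kappa_n,\Lambda_n>0$, depending only on $N,\mu,\gamma$, such that $\Psi(\rho R)\le\kappa_nR$ implies
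\begin{equation}\label{ind}
e_S(t)\le\Lambda_n\Big(e_S(s)+R+\int_s^tg_S\Big)\qquad\text{for }\#S\le n,\quad0\le s\le t.
\end{equation}
The case $n=1$ is trivial. Let $\#S=n\ge2$, let $M\ge4$ be a large number to be fixed, and put
\[
\nu:=M^{-N^2}/\sqrt N,\qquad\kappa_n:=\min\{\kappa_{n-1},\nu^2\}.
\]
Below, $C$ denotes constants that depend on $N$ and $\Lambda_{n-1}$, but not on $M$.

\emph{Step 1: clusters.} Let $s$ be a time with $e:=e_S(s)\ge R/\nu$. The number $U:=\max_{i,j\in S}|v_{ij}(s)|$ lies in $[e/\sqrt N,2e]$. One of the intervals $(UM^{-k},UM^{1-k})$, $1\le k\le N^2$, contains none of the numbers $|v_{ij}(s)|$, $i,j\in S$. Call it $(\theta,M\theta)$. Then
\[
R\le\nu e\le\theta\le2e/M.
\]
The relation $|v_{ij}(s)|\le\theta$ is an equivalence on $S$ with at least two classes. Let $w_i$ be the mean velocity at time $s$ of the class of $i$. A pair $i<j$ in $S$ is called a \emph{cross pair} if $i$ and $j$ lie in different classes. Such a pair satisfies $M\theta/2\le|w_{ij}|\le2e$.

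\emph{Step 2: one stage.} Let $f:=\sum_{\rm cross}a_{ij}|v_{ij}|$, and let $s'\in(s,\infty]$ be the first time at which
\[
\int_s^{s'}(f+g_S)=\theta.
\]
Each class $B$ has fewer than $n$ elements, $e_B(s)\le\sqrt N\theta$ and $g_B\le f+g_S$. By \eqref{ind} for $B$, and the bound on $\frac d{dt}\bar v_B$,
\[
|v_i(t)-w_i|\le C\theta\qquad\text{for }i\in S,\quad t\in[s,s').
\]
If $M$ is large, it follows that on this interval $e_S\le2e$, and $|v_{ij}-w_{ij}|\le\eps|w_{ij}|$ for cross pairs.

If $s'$ were infinite, a cross pair would have $|x_{ij}|\to\infty$. Since $\frac d{dt}\Psi(|x_{ij}|)\le(N-1)f$ and $\Psi$ is unbounded, this contradicts $\int_s^{s'}f\le\theta$. So $s'<\infty$. We call $[s,s']$ a \emph{stage}.

\emph{Step 3: decay during a stage.} Put $\tilde w_i:=w_i-\bar v_S(s)$. With sums over $S$, we have $\sum|\tilde w_i|^2\le e^2$ and $\sum\langle\tilde w_i,v_i(s)-w_i\rangle=0$. With integrals over $[s,s']$, this gives
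\begin{align*}
e_S(s')^2&\le\sum|\tilde w_i+(v_i(s')-w_i)|^2\le e^2+C\theta^2+2\int\sum\langle\tilde w_i,\dot v_i\rangle\\
&\le e^2+C\theta^2+2e\int g_S-2\sum_{\rm cross}\int\alpha\,a_{ij}\langle w_{ij},v_{ij}\rangle.
\end{align*}
For a cross pair, apply Lemma \ref{line} with $y=x_{ij}$ and $k=\langle w_{ij},v_{ij}\rangle/|w_{ij}|^2$:
\[
\int\alpha\,\psi_{ij}\langle w_{ij},v_{ij}\rangle\ge\frac\mu2|w_{ij}|^2\int\psi_{ij}-32|w_{ij}|\Psi(\rho|w_{ij}|).
\]
Here $|w_{ij}|^2\ge M\theta|v_{ij}|/4$. Also, since $2e\ge R$,
\[
|w_{ij}|\Psi(\rho|w_{ij}|)\le2e\Psi(2\rho e)\le4\kappa_ne^2\le4\theta^2.
\]
Using $\int f=\theta-\int g_S$ and $M\theta\le2e$, and fixing $M$ large enough, we obtain
\[
e_S(s')^2\le e^2+C\theta^2+2e\int g_S-\frac{\mu M\theta}4\int f\le e^2-2\theta^2+4e\int g_S.
\]
As $e_S(s')\le(e_S(s')^2+e^2)/(2e)$, it follows that
\begin{equation}\label{stage}
e_S(s')\le(1-\nu^2)e_S(s)+2\int_s^{s'}g_S.
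\end{equation}

\emph{Step 4: iteration.} Let now $s\le t$ be arbitrary, with $e_S(t)>R/\nu$. Let $s_0$ be the least time in $[s,t]$ such that $e_S\ge R/\nu$ on $[s_0,t]$. Then $e_S(s_0)\le e_S(s)+R/\nu$. Finitely many consecutive stages starting from $s_0$ cover $[s_0,t]$, because the continuous function $\sum_{i<j}a_{ij}|v_{ij}|$ has integral at least $R$ on each of them. By \eqref{stage}, and by Step 2 for the last stage,
\[
e_S(t)\le2e_S(s_0)+4\int_s^tg_S.
\]
So \eqref{ind} holds with $\Lambda_n:=\max\{\Lambda_{n-1},4/\nu\}$. It also holds, trivially, when $e_S(t)\le R/\nu$.

Finally let $\kappa:=\kappa_N$ and let $S$ consist of all agents, so that $g_S=0$ and $e_S=\|v\|$. By \eqref{stage}, $\|v\|<R/\nu$ at some time. From then on, $\|v\|\le\Lambda_N(1+1/\nu)R$ by \eqref{ind}.
\end{proof}

The next estimate shows that, when the agents form well separated groups in space, $\cD(t)$ is a small fraction of its integral over the recent past.

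\begin{prop}\label{local}
Let $0<\delta<1$, $\tau\ge1$, $\ell:=\tau/\delta\le T$ and $J:=[t-\ell,t]\subset[0,\infty)$. Suppose that the agents are divided into classes, and that for some $\chi\in(0,1/\ell]$ the following conditions hold.
\begin{enumerate}
\item[(a)] For pairs in different classes, $\psi_{ij}\le\chi$ on $J$ and $\max_J\psi_{ij}\le3^\gamma\min_J\psi_{ij}$.
\item[(b)] For pairs in the same class, $\psi_{ij}\ge\chi$ on $J$ and $\psi_{ij}\ge m$ on $[t-\tau,t]$. Here $m$ is a positive continuous function, independent of the pair, with $\int_{t-\tau}^tm\ge1/\delta$.
\end{enumerate}
Then $\cD(t)\le C_1e^{6K\rho}\,\delta\int_J\cD$, where $C_1=C_1(N,K,\gamma)\ge1$.
\end{prop}

\begin{proof}
Let $D:=\int_J\cD$. Let $\Pi$ be the orthogonal projection that replaces each component by its class mean, and let $L^\circ$ be the part of $L$ coming from pairs in different classes. On $J$ we have $0\le L^\circ\le2\chi$, $L^\circ\le L$ and $\Pi L=\Pi L^\circ$. Also, $\|v-\Pi v\|^2$ is at most the sum of $|v_{ij}|^2$ over pairs in the same class. Hence, on $J$,
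\[
\cE_s(\Pi v(s))\le2\cD+4\chi\|v-\Pi v\|^2\le(2+4N)\cD,\qquad\|\Pi\dot v\|^2\le2\chi\cD.
\]
The second bound gives $\|\Pi v(s)-\Pi v(s')\|^2\le2\chi\ell D\le2D$ for $s,s'\in J$.

On $[t-\tau,t]$ we have $m\|v-\Pi v\|^2\le N\cD$. So there is $s_0\in[t-\tau,t]$ such that $w:=\Pi v(s_0)$ satisfies $\|v(s_0)-w\|^2\le N\delta D$. Writing $w=\Pi v(s)+(w-\Pi v(s))$, we get
\[
\int_J\cE_s(w)\,ds\le2(2+4N)D+8\chi\ell D\le CD.
\]
Only pairs in different classes contribute to $\cE_s(w)$. By (a), therefore, $\cE_s(w)\le CD/\ell$ for every $s\in J$.

Let $y:=v-w$. Since $2|\langle y,Lw\rangle|\le\cE_s(y)+\cE_s(w)$,
\[
\frac d{ds}\|y\|^2=-2\alpha\big(\cE_s(y)+\langle y,Lw\rangle\big)\le6K\mathbf 1_{\cR}\|y\|^2+\cE_s(w).
\]
Gronwall's inequality on $[s_0,t]$ gives $\|y(t)\|^2\le e^{6K\rho}(N\delta D+C\tau D/\ell)$. We conclude from $\cD(t)\le4K\|y(t)\|^2+2\cE_t(w)$ and $1/\ell\le\tau/\ell=\delta$.
\end{proof}

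One more estimate is needed for the critical exponent $\beta=1$. It uses a weighted sum of ordered states, in the spirit of \cite{HT}.

\begin{lem}\label{critical}
Let $\psi(r)=(1+r^2)^{-1/2}$, and let $I$ be a compact interval of length at most $T$ on which $d_V\le V$. Then, with $C_2=C_2(N,d)$,
\[
\psi_{ij}(s)\ge e^{-C_2(V+\rho)}\psi_{ij}(t)\qquad\text{for all }s,t\in I\text{ and all }i,j.
\]
\end{lem}

\begin{proof}
Let $\cJ:=\sum_{i<j}\psi_{ij}|v_{ij}|$. Since $|(\ln\psi)'|\le\psi$, it suffices to prove that $\int_I\cJ\le C_2(V+\rho)$.

Let $y_i$ be a fixed coordinate of $v_i$, and $\sigma_i:=\sum_l\operatorname{sgn}(y_i-y_l)$. Almost everywhere,
\[
\frac d{dt}\sum_{i<j}|y_{ij}|=-\alpha\sum_{i<j}a_{ij}(\sigma_i-\sigma_j)y_{ij},\qquad2|y_{ij}|\le(\sigma_i-\sigma_j)y_{ij}\le2N|y_{ij}|.
\]
Integrating and summing over the coordinates, we obtain
\begin{equation}\label{l1}
\int_I\cJ\le C(N,d)\Big(V+\int_{I\cap\cR}\cJ\Big).
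\end{equation}

Fix a pair $i<j$ and cut $I$ into finitely many consecutive pieces as follows. If $v_{ij}=w$ at the start of a piece, the piece ends when $|v_{ij}-w|$ first equals $\frac12\max\{|w|,1\}$, or at the end of $I$. The sum of $|w|$ over all pieces is at most
\[
V+2\int_I|\dot v_{ij}|\le V+4\int_I\cJ.
\]
Let $E$ be the intersection of a piece with $\cR$. If $|w|<1$, then $\int_E\psi_{ij}|v_{ij}|\le2|E|$. Otherwise \eqref{flyby} and $\Psi(r)\le2\sqrt r$ give, for any $\lambda>0$,
\[
\int_E\psi_{ij}|v_{ij}|\le24\sqrt{|w||E|}\le\lambda|w|+144|E|/\lambda.
\]
Summing over pieces and pairs,
\[
\int_{I\cap\cR}\cJ\le N^2\Big(\lambda V+4\lambda\int_I\cJ+(2+144/\lambda)\rho\Big).
\]
We insert this in \eqref{l1} and take $\lambda$ small in terms of $N$ and $d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{flock}(i)]
Here $\rho=(1-\mu)T/2$. If $KT\le\kappa$, then $\Psi(\rho R)\le\kappa R$ for every $R>0$, so $d_V\to0$ by Proposition \ref{absorb}. By \eqref{H}, $\ln\psi$ is uniformly continuous. Thus on every sufficiently late interval $I$ of length $T$ we have $\cE_s\le(1+KT)^2\cE_{s'}$ for all $s,s'\in I$. By \eqref{forms},
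\begin{align*}
\sqrt{\cD(s)}&\le\sqrt{\cE_s(v(s'))}+\sqrt{2K}\,\|v(s)-v(s')\|\\
&\le(1+KT)\sqrt{\cD(s')}+2KT\max_I\sqrt{\cD}.
\end{align*}
If $KT$ is small in terms of $\mu$, this gives $\max_I\cD\le(1+\mu/4)\min_I\cD$. Since $\int_I\alpha\ge\mu T$,
\[
\int_I\alpha\cD\ge\frac{3\mu}4T\min_I\cD\ge\frac\mu2\int_I\cD,
\]
and Lemma \ref{crit} applies.

For $\gamma<1$ we give another argument, whose constants do not depend on $N$. Let $I$ be any interval of length $\ell:=\eps\sqrt\mu/(16K)$. For a pair $i<j$, let $w$ be the value of $v_{ij}$ at the left end of $I$. Call the pair \emph{regular} if $\int_I|\dot v_{ij}|<\eps|w|$.

For the other pairs, $|v_{ij}|^2\le4\eps^{-2}\ell\int_I|\dot v_{ij}|^2$ on $I$. By \eqref{forms}, their total contribution to $D:=\int_I\cD$ is at most
\[
\frac{4K\ell^2}{\eps^2}\int_I2\|Lv\|^2\le\frac{16K^2\ell^2}{\eps^2}D=\frac\mu{16}D.
\]
For a regular pair and $t,t'\in I$ with $t\ne t_*$, \eqref{flyby} gives
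\[
|x_{ij}(t')|\le|x_{ij}(t)|+2|w|\ell\le\frac{9\ell}{|t-t_*|}|x_{ij}(t)|.
\]
Hence $\psi_{ij}(t)\le(9\ell/|t-t_*|)^\gamma\min_I\psi_{ij}$. For $E\subset I$ with $|E|\le\rho$, it follows that
\[
\int_E\psi_{ij}\le\frac{18}{1-\gamma}\Big(\frac\rho\ell\Big)^{1-\gamma}\int_I\psi_{ij}\le\frac\mu{32}\int_I\psi_{ij},
\]
provided $T$ is small in terms of $\mu,\gamma,K$. Then \eqref{average} with $k=|v_{ij}|^2/|w|^2$ yields $\int_I\alpha\psi_{ij}|v_{ij}|^2\ge\frac\mu4\int_I\psi_{ij}|v_{ij}|^2$. Altogether,
\[
\int_I\alpha\cD\ge\frac\mu4\Big(1-\frac\mu{16}\Big)D-\frac\mu{16}D\ge\frac\mu8D,
\]
and Lemma \ref{crit} applies again.

Finally, $t_n=nT/2$ defines a weight of class $(T,T/2)$. Take a solution of \eqref{two} with $r(t_1)=0$ and $u(t_1)=1$. Then $u>0$, so $\psi(r(t))$ is nonincreasing for $t\ge t_1$. Thus $\ln u$ gains at least as much in each repulsive interval as it loses in the next attractive one. So $u(t_{2n+1})\ge1$ for all $n$, and $\rho^*(T)\le T/2$.
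\end{proof}

\begin{proof}[Proof of Theorem \ref{flock}(ii)]
Suppose first that $\psi_\infty:=\inf\psi>0$. By \eqref{forms}, over each window of length $T$ the norm $\|v\|$ is multiplied by at most $e^{2K\rho-\psi_\infty(T-\rho)}$. This gives the claim for large $T$.

Suppose now that $\psi(r)\to0$ as $r\to\infty$. Let $T\ge4\rho$, so that \eqref{budget} holds with $\mu=1/2$. Since $\Psi(r)=o(r)$, there is $R\ge1$ with $\Psi(\rho R)\le\kappa R$. By Proposition \ref{absorb}, $d_V\le V:=C_0R$ for large times.

Set $\delta:=(4C_1\rho e^{6K\rho})^{-1}$ and $r_0:=1$. For $0\le k<N^2$ choose successively $\tau_k\ge1$, $\ell_k:=\tau_k/\delta$ and $r_{k+1}$ so that
\begin{equation}\label{tau}
\int_0^{\tau_k}\psi(r_k+Vs)\,ds\ge1/\delta,
\end{equation}
\begin{equation}\label{radii}
r_{k+1}\ge2(r_k+V\ell_k),\qquad\psi(r_{k+1}/2)\le1/\ell_k.
\end{equation}
None of these numbers depends on $T$, on $\alpha$ or on the solution. Assume that
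\[
T\ge T_1:=\max\{4\rho,\ell_0,\dots,\ell_{N^2-1}\}.
\]

Let $t$ be large. One of the intervals $(r_k,r_{k+1})$ contains none of the distances $|x_{ij}(t)|$. For this $k$, the relation $|x_{ij}(t)|\le r_k$ divides the agents into classes. On $[t-\ell_k,t]$, distances within a class are at most $r_k+V\ell_k\le r_{k+1}/2$. Every other distance stays between $\frac12$ and $\frac32$ times its value at time $t$, and so is at least $r_{k+1}/2$. Proposition \ref{local} therefore applies with $\chi=\psi(r_{k+1}/2)$ and $m(s)=\psi(r_k+V(t-s))$, and gives
\[
\cD(t)\le\frac1{4\rho}\int_{t-T}^t\cD.
\]
By Fubini's theorem and \eqref{budget}, $\int_{\cR\cap[s+T,b]}\cD\le\frac14\int_s^b\cD$ for large $s$ and all $b\ge s+T$. By \eqref{forms} and \eqref{growth}, $\int_{\cR\cap[s,s+T]}\cD\le2K\rho e^{4K\rho}\|v(s)\|^2$. Hence \eqref{energy} yields
\[
\int_s^b\cD\le\big(1+8K\rho e^{4K\rho}\big)\|v(s)\|^2,
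\]
and Lemma \ref{crit} gives exponential flocking.

It remains to estimate $T_1$ for \eqref{power}. Since $\Psi(r)\le2r^{1-\beta/2}$, we can take $V=C\rho^{2/\beta-1}$. Condition \eqref{radii} holds with $r_{k+1}=2(r_k+V\ell_k+\ell_k^{1/\beta})$.

If $\beta<1$, the integral in \eqref{tau} is at least $\tau_k^{1-\beta}(1+r_k+V)^{-\beta}$, and we take
\[
\tau_k=\big((1+r_k+V)^\beta/\delta\big)^{1/(1-\beta)}.
\]
If $\beta=1$, then $V=C\rho$. Lemma \ref{critical} allows us to use the constant function $m=e^{-C_2(V+\rho)}\psi(r_k)$ in Proposition \ref{local}. We may thus replace \eqref{tau} by the choice
\[
\tau_k=e^{C_2(V+\rho)}(1+r_k)/\delta.
\]
In both cases, induction on $k$ bounds all the $r_k$ and $\ell_k$ by $e^{C\rho}$, with $C=C(\beta,N,d)$.
\end{proof}

\section{A periodic solution without flocking}

In our example, two nearby agents oscillate while the others form a distant group. During a long attractive interval, the slow drift of the group gives the pair a tiny inward velocity in its fastest mode. This velocity is only polynomially small in $T$, so a repulsion of duration $O(\ln T)$ restarts the oscillation.

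\begin{proof}[Proof of Theorem \ref{periodic}]
Put
\[
m:=N-2,\quad h:=T^{2/\beta},\quad\eta:=\frac{\beta h^{-\beta-1}}{N-1},\quad\omega:=\frac{N\eta}4,\quad q_*:=\eta T^{3/2}.
\]
The symbols $O$ and $o$ refer to $T\to\infty$ and are uniform in all other variables except $\beta$ and $N$. The constants $c,C>0$ depend only on $\beta$ and $N$.

\emph{Step 1: reduction.} In a plane of $\R^d$, we look for a solution of the form
\[
x_1=(\xi_1,0),\qquad x_2=(\xi_2,1),\qquad x_3=\dots=x_N=(\xi_3,h),
\]
with $\xi_1+\xi_2+m\xi_3=0$. Let $p:=\xi_2-\xi_1$, $q:=\xi_3-(\xi_1+\xi_2)/2$, $u:=\dot p$ and $w:=\dot q$. Define
\[
\varphi_k(y):=\frac{(1+k^2+y^2)^{-\beta/2}}{N-1},\qquad\Phi_k(y):=\int_0^y\varphi_k,
\]
\begin{align*}
P(p,q)&:=2\Phi_1(p)+m\Phi_h(q+p/2)-m\Phi_{h-1}(q-p/2),\\
Q(p,q)&:=\tfrac N2\big(\Phi_h(q+p/2)+\Phi_{h-1}(q-p/2)\big).
\end{align*}
Then \eqref{cs} becomes
\begin{equation}\label{red}
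\dot u=-\alpha\frac d{dt}P(p,q),\qquad\dot w=-\alpha\frac d{dt}Q(p,q).
\end{equation}
So $u+\alpha P$ and $w+\alpha Q$ are constant between switching times. Both $P$ and $Q$ are odd in $(p,q)$.

With $a:=\varphi_1(p)$, $b_1:=\varphi_h(q+p/2)$, $b_2:=\varphi_{h-1}(q-p/2)$ and $\Delta:=b_2-b_1$, the partial derivatives are
\[
P_p=2a+\tfrac m2(b_1+b_2),\quad P_q=-m\Delta,\quad Q_p=-\tfrac N4\Delta,\quad Q_q=\tfrac N2(b_1+b_2).
\]
Since $\beta\le1$, the function $\Phi_1$ is unbounded, and we can define $p_j>0$ by $2\Phi_1(p_j)=j$ for $j=1,\dots,5$. Strict concavity of $\Phi_1$ on $[0,\infty)$ gives
\[
\sigma:=p_2-2p_1>0.
\]

We work in the box $\mathcal B:=\{|p|\le p_5,\ |q|\le2q_*\}$; note that $q_*\to0$. For bounded $y$ and $k\in\{h-1,h\}$,
\[
\varphi_k(y)=\frac{k^{-\beta}}{N-1}\big(1+O(h^{-2})\big),\qquad\varphi_k'(y)=-\frac\eta h\,y\,\big(1+O(h^{-1})\big).
\]
On $\mathcal B$, the functions $b_1,b_2$ are therefore $O(T^{-2})$, their first derivatives are $O(\eta/h)$, and
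\[
\Delta=\eta(1+o(1)),\qquad\Delta_q=\frac\eta h(p+o(1)).
\]
As $T^{-2}q_*=o(\eta)$, it follows that on $\mathcal B$
\begin{equation}\label{PQ}
P=2\Phi_1(p)+o(1),\qquad c\le P_p\le C,\qquad Q=-\omega(p+o(1)).
\end{equation}

\emph{Step 2: the fast mode.} Let $F:=P_p-Q_q=2a-b_1-b_2$, and set
\[
\theta:=\frac{2m\Delta}{F+\sqrt{F^2+mN\Delta^2}},\qquad\lambda:=P_p-\theta Q_p=2a+o(1).
\]
Then $\frac N4\Delta\theta^2+F\theta-m\Delta=0$, which means that $P_q-\theta Q_q=-\lambda\theta$. By \eqref{red}, the function $z:=u-\theta w$ satisfies exactly
\begin{equation}\label{z}
\dot z=-(\alpha\lambda+\theta_pw)z-\Gamma w^2,\qquad\Gamma:=\theta_q+\theta\theta_p.
\end{equation}
On $\mathcal B$, the denominator of $\theta$ equals $4a+o(1)$. Its $p$-derivative is $O(1)$ and its $q$-derivative is $O(\eta/h)$. Hence $\theta$ and $\theta_p$ are $O(\eta)$. Since $\eta^2=o(\eta/h)$,
\begin{equation}\label{Gamma}
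\Gamma=\frac\eta h\Big(\frac{mp}{2a}+o(1)\Big),\qquad\text{so}\quad\Gamma\ge\frac{c\eta}h\quad\text{when }p\ge\frac{p_1}2.
\end{equation}

\emph{Step 3: half an oscillation.} Let $\bar p:=p_4-p_2+p_1$, and take $(q_0,w_0)$ in the rectangle
\[
\mathcal K:=\{|q_0|\le q_*,\ |w_0/\omega+\bar p|\le\sigma/2\}.
\]
Start from $q=q_0$, $w=w_0$, $u=3$, and the unique $p$ with $P(p,q_0)=1$. This $p$ equals $p_1+o(1)$ and depends continuously on $q_0$. We define $\alpha$ in four phases.

While the solution is in $\mathcal B$ and $t\le2T$, \eqref{red} and \eqref{PQ} give $w=O(\eta)$, and so $q-q_0=O(\eta T)=o(q_*)$. It can thus leave $\mathcal B$ only through $|p|=p_5$, where $|P|=5+o(1)$. The estimates below, which are valid until such an exit, show that $-1\le P\le4+o(1)$ and that the four phases end before time $2T$. So no exit occurs.

\emph{Phase 1: $\alpha=1$ on $[0,T)$.} Here $u=4-P$ and $\dot P=P_p(4-P)+O(\eta^2)$. Therefore
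\[
|4-P|\le3e^{-ct}+O(\eta^2).
\]
In particular $p\ge p_1/2$ throughout, and the value $P^*$ of $P$ at time $T$ is $4+o(1)$. On $[T-1,T]$ we have $p=p_4+o(1)$, so by \eqref{PQ}
\[
w/\omega=w_0/\omega+p_4-p_1+o(1)\ge\sigma/2+o(1).
\]
Thus $\Gamma w^2\ge0$ on $[0,T]$, and $\Gamma w^2\ge c\eta^3/h$ on $[T-1,T]$. Since $c\le\lambda\pm\theta_pw\le C$, equation \eqref{z} gives
\[
z(T)\le4e^{-cT}-c\eta^3/h\le-T^{-C}
\]
for large $T$.

\emph{Phase 2: $\alpha=-1$ until $P=2$.} Here $u=P+4-2P^*$, so $z=P-4+o(1)$. While $P\ge2$, \eqref{z} and \eqref{Gamma} give
\[
z(t)\le-T^{-C}e^{c(t-T)}.
\]
Hence $P\le4+o(1)$, and $P$ reaches the value $2$ within a time $O(\ln T)$. At that moment $u=6-2P^*=-2+o(1)$.

\emph{Phase 3: $\alpha=1$ until $P=5-P^*=1+o(1)$.} Here $u=8-2P^*-P\le-1+o(1)$.

\emph{Phase 4: $\alpha=-1$ until $P=-1$.} Here $u=P-2\le-1+o(1)$.

In the last two phases $\dot P=P_pu+o(1)\le-c$, so they last a time $O(1)$. Let $\tau$ be the end of Phase 4. At time $\tau$ we have exactly $P=-1$ and $u=-3$.

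Up to $o(1)$, the values of $p$ at time $0$ and at the ends of the four phases are $p_1,p_4,p_2,p_1,-p_1$. So \eqref{red} and \eqref{PQ} give
\begin{equation}\label{jump}
\frac{w(\tau)-w_0}\omega=(p_4-p_1)+(p_4-p_2)+(p_1-p_2)+2p_1+o(1)=2\bar p+o(1).
\end{equation}

\emph{Step 4: closing the orbit.} Phases 2, 3 and 4 end at first hitting times at which $\dot P\ne0$. Hence these times and the final state depend continuously on $(q_0,w_0)$. By \eqref{jump} and $q(\tau)-q_0=o(q_*)$, the continuous map
\[
(q_0,w_0)\mapsto\tfrac12\big(q_0-q(\tau),\,w_0-w(\tau)\big)
\]
sends $\mathcal K$ into itself for large $T$. By Brouwer's theorem it has a fixed point, at which $q(\tau)=-q_0$ and $w(\tau)=-w_0$.

Since $P$ is odd and strictly increasing in $p$, the equality $P(p(\tau),-q_0)=-1$ forces $p(\tau)=-p(0)$. Thus
\[
(p,q,u,w)(\tau)=-(p,q,u,w)(0).
\]
Extend $\alpha$ with period $\tau>T$. System \eqref{red} is invariant under the change of sign of $(p,q,u,w)$, so the solution is $2\tau$-periodic and $d_V(n\tau)\ge3$ for every $n$. The only repulsive intervals in a period of $\alpha$ are Phases 2 and 4, whose total length is $O(\ln T)$.
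\end{proof}

\end{document}
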